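# Fully Agnostic Nyström Kernel Regression: Minimax Rates and the Number of Centers up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal guarantees for Nyström regression usually assume that the regression function satisfies a source condition of order $r$. The rate is then $n^{-2r/(2r+\gamma)}$, where $\gamma$ is the capacity exponent, and the prescribed number of centers is about $D_n=n^{\gamma/(2r+\gamma)}$. We drop this assumption and ask the learner to compete with the best function in the source class, as in agnostic PAC learning. For the square loss, bounded kernels and outputs, $r\in(0,1/2]$ and $\gamma\in(0,1]$, we prove that the worst-case expected excess risk attainable with $M$ centers taken from $n$ samples is
$$n^{-\frac{2r}{2r+\gamma}}+M^{-\frac{2r}{(2-r)\gamma}},$$
up to logarithmic factors. If $r>\gamma/(2+\gamma)$, the classical rate survives, but it takes about $D_n^{2-r}$ centers. If $r<\gamma/(2+\gamma)$, no estimator attains it in the worst case. The lower bound uses inputs of growing dimension, and it allows label-dependent centers and arbitrary nonlinear processing of the kernel values. In particular, competing with the unit ball of a bounded kernel at rate $n^{-1/2}$ takes about $n^{3/4}$ centers in the worst case. This holds even for the Gaussian kernel in high dimension, where $\sqrt n$ random Fourier features suffice.

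## 1. Introduction

The Nyström method makes kernel learning affordable by predicting from the kernel values at a few training inputs, called centers (Williams & Seeger, 2001). Its central theoretical question is how few centers preserve statistical accuracy. Rudi et al. (2015) showed that roughly as many centers as the effective dimension are enough, provided that the risk has a minimizer of bounded norm in the reproducing kernel Hilbert space (RKHS). For a general bounded kernel this gives the familiar rule of $\sqrt n$ centers.

Li, Liu & Wang (2023) argued that such a hypothesis is unrealistic, because the kernel is chosen without knowing the distribution. Appealing to agnostic PAC learning, they asked for capacity-dependent optimal rates for Nyström regression with an imperfect kernel. They introduced the concept class $L^r(L^2_{\rho_X})$, where $L$ is the integral operator, and allowed $r<1/2$. Their analysis still requires the regression function to belong to this class.

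Agnostic learning in its original sense has no such requirement (Haussler, 1992; Kearns et al., 1994). The concept class is only a benchmark, and the learner must nearly match its best member whatever the target is. We call this the *fully agnostic* setting. The distinction matters for approximation. Moving a predictor by $\varepsilon$ in $L^2$ costs $\varepsilon^2$ near the regression function, but it can cost $\varepsilon$ elsewhere. *This paper answers two questions about the fully agnostic setting, for $r\le 1/2$ and up to logarithmic factors: 1) What is the optimal capacity-dependent rate? 2) How many Nyström centers are needed to attain it?*

### 1.1. Related Work

**1) Learning under a source condition.** Optimal rates for kernel ridge regression (KRR) go back to Caponnetto & De Vito (2007). Targets outside the RKHS were treated under embedding conditions by Fischer & Steinwart (2020), and without them by Jun et al. (2019), who clip a randomly stopped KRR. Nyström and projection methods for such targets are studied by Lu et al. (2019), Li et al. (2023) and Wang & Wang (2026). All of these results assume regularity of the target.

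**2) Learning with an arbitrary target.** For uniformly bounded classes with empirical entropy exponent $p$, Rakhlin et al. (2017) proved the rates $n^{-2/(2+p)}$ for $p<2$ and $n^{-1/p}$ for $p>2$. They also gave a lower bound $n^{-1/(p-1)}$ for $p\ge2$. The closest Nyström result is by Jézéquel et al. (2019). In online regression with adversarial labels and inputs known in advance, they compete with an RKHS ball at the optimal rate using about $n^{2\gamma/(1+\gamma)}$ centers. This is the square of the effective dimension, and it equals $n$ when $\gamma=1$.

**3) Lower bounds for kernel approximation.** Cesa-Bianchi et al. (2015) studied optimization error under limited access to the kernel matrix. Fernández et al. (2019) bounded the number of entries needed to approximate the KRR coefficients. Our lower bound concerns test risk and leaves training unrestricted.

### 1.2. Contributions

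All results concern expected square loss, bounded kernels and outputs, $r\in(0,1/2]$ and $\gamma\in(0,1]$. Optimality is meant in the worst case over kernels and distributions of the given capacity.

**1) The number of centers.** We determine the joint dependence of the minimax excess risk on $n$ and $M$, up to logarithms. For $r>\gamma/(2+\gamma)$, about $D_n^{2-r}$ centers from the sample are necessary and sufficient. For RKHS balls the exponent is $3/2$, strictly between the exponent $1$ of the realizable theory and the exponent $2$ of Jézéquel et al.

**2) The statistical rate.** The rate $n^{-2r/(2r+\gamma)}$ needs neither a source condition on the target nor an embedding condition when $r>\gamma/(2+\gamma)$. Below this threshold the minimax rate over all estimators is $n^{-2r/((2-r)\gamma)}$. Both statements are sharp up to constants.

**3) Proof techniques.** We correct a first predictor with small multiples of under-regularized fits to its residuals. A positivity property of the off-diagonal entries of the ridge hat matrix controls these fits even where the empirical covariance does not concentrate. A final correction, built from the labels of the centers themselves, recovers part of the signal that lies below the resolution of the Nyström space.

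Proofs are in Appendix A.

## 2. Backgrounds

We observe $n$ independent pairs $(x_i,y_i)$ from a distribution $\rho$ with input marginal $\rho_X$. The risk is $\mathcal E(f)=\mathbb E(f(x)-y)^2$ and the regression function is $f_\rho(x)=\mathbb E[y\mid x]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2_{\rho_X}$.

### 2.1. Kernels and Operators

Let $K$ be a measurable positive semidefinite kernel with separable RKHS $\mathcal H$ and norm $\|\cdot\|_K$, and put $K_x=K(x,\cdot)$. The integral operator on $L^2_{\rho_X}$, the covariance operator on $\mathcal H$ and the effective dimension are
$$Lg=\mathbb E[g(x)K_x],\qquad C=\mathbb E[K_x\otimes K_x],\qquad \mathcal N(t)=\operatorname{Tr}\big(C(C+tI)^{-1}\big).$$

### 2.2. Nyström Estimators

The usual Nyström predictor is a linear combination of $M$ kernel sections. We use a broader definition, so that our lower bound does not depend on linearity or on a sampling rule.

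**Definition 2.1** ($M$-center estimator). Using the labeled sample and possibly extra randomness, an *$M$-center estimator* selects at most $M$ training inputs $\tilde x_j$ and a measurable map $\phi$. It predicts
$$\hat f(x)=\phi\big(K(x,\tilde x_1),\dots,K(x,\tilde x_M),K(x,x)\big).$$

The budget must hold on every run, and the centers are fixed before the test point is seen. The definition covers uniform, leverage score and greedy supervised selection, with any fitting procedure.

## 3. Main Results

**Assumption 3.1** (Boundedness). $K(x,x)\le1$ for all $x$, and $|y|\le1$ almost surely.

**Assumption 3.2** (Capacity). For some $Q\ge1$ and $\gamma\in(0,1]$, we have $\mathcal N(t)\le Qt^{-\gamma}$ for all $t>0$.

The first assumption implies the second with $Q=\gamma=1$.

**Definition 3.3** (Fully agnostic excess risk). Fix $r\in(0,1/2]$ and $R\ge1$. Set
$$\mathcal C_r=\{L^rg:\|g\|\le R\},\qquad \mathcal R(\hat f)=\mathbb E\,\mathcal E(\hat f)-\inf_{f\in\mathcal C_r}\mathcal E(f).$$

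The class $\mathcal C_{1/2}$ is the ball of radius $R$ in $\mathcal H$, and smaller $r$ gives larger classes. If $f_\rho\in\mathcal C_r$, then $\mathcal R(\hat f)$ is the usual error $\mathbb E\|\hat f-f_\rho\|^2$. Constants hidden by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $r,\gamma,Q,R$.

### 3.1. Existing Results

Let $D_n=n^{\gamma/(2r+\gamma)}$. When $f_\rho\in\mathcal C_r$, Corollary 3.15 of Li et al. (2023) states that Nyström KRR with about $D_n$ leverage-sampled centers attains the rate $n^{-2r/(2r+\gamma)}$. The case $r=1/2$ is due to Rudi et al. (2015).

*Remark 3.4.* To cover all $r>0$, the proof of that corollary replaces $\sup_x\langle K_x,(C+\lambda I)^{-1}K_x\rangle_K$ by $\mathcal N(\lambda)$ in a condition on the sample size. This supremum depends only on $K$ and $\rho_X$, so the choice of centers cannot reduce it. We do not use the corollary, and we assume nothing about the supremum.

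### 3.2. Results in the Fully Agnostic Setting

Define
$$s=\frac{2r}{(2-r)\gamma},\qquad r_*=\frac{\gamma}{2+\gamma},\qquad
\psi_n=\begin{cases}n^{-2r/(2r+\gamma)},& r>r_*,\\ n^{-s}\log^2n,& r=r_*,\\ n^{-s},& r<r_*.\end{cases}$$
The two exponents agree at $r=r_*$. The estimators below are constructed in Section 3.3.

**Theorem 3.5** (Upper bound). *Let Assumptions 3.1 and 3.2 hold, with $r\in(0,1/2]$ and $n\ge10$.*

*(a) There is an $n$-center estimator with $\mathcal R(\hat f)\lesssim\psi_n$.*

*(b) There is a constant $\kappa=\kappa(Q,\gamma)$ such that, whenever $2\kappa\log^2n\le M\le n$, some $M$-center estimator satisfies*
$$\mathcal R(\hat f)\lesssim\psi_n+(M/\log n)^{-s}.$$

**Theorem 3.6** (Lower bound). *Let $K$ be the linear kernel on the unit ball of $\ell^2$, and let $r\in(0,1/2]$, $\gamma\in(0,1]$ and $1\le M\le n$. For every $M$-center estimator there is a distribution satisfying Assumptions 3.1 and 3.2 on which*
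$$\mathcal R(\hat f)\gtrsim n^{-\frac{2r}{2r+\gamma}}+\Big(M\log\frac{en}{M}\Big)^{-s}.$$
*With $M=n$, this bound holds for every estimator, whether or not it has the form of Definition 2.1.*

**Corollary 3.7** (Rates and centers). *Let $r\in(0,1/2]$. The following hold for large $n$, in the worst case under Assumptions 3.1 and 3.2.*

*(a) If $r>r_*$, the minimax excess risk is of order $n^{-2r/(2r+\gamma)}$. To attain this order, $O(D_n^{2-r}\log n)$ centers suffice and $\Omega(D_n^{2-r}/\log n)$ are necessary.*

*(b) If $r<r_*$, the minimax excess risk is of order $n^{-s}$, and attaining this order requires $\Omega(n)$ centers.*

*Remark 3.8* (Origin of the exponent). With $M$ centers one resolves the spectrum down to about $\tau=M^{-1/\gamma}$. In the hard instance, the target is a unit eigenfunction with eigenvalue $\mu\ll\tau$. The benchmark contains $\mu^r$ times this function, so it improves on the zero predictor by about $\mu^r$. The centers allow an improvement of only $(\mu/\tau)^2$. The gap is largest when $\mu^{2-r}$ is comparable to $\tau^2$, where it has order $M^{-s}$.

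Yang et al. (2012) showed that Nyström approximation can outperform random Fourier features when the spectrum has a large gap. In the fully agnostic setting the comparison can reverse.

**Corollary 3.9** (Separation from random features). *Let $K(x,x')=e^{-|x-x'|^2/2}$ and $|y|\le1$, and let the benchmark be the unit ball of $\mathcal H$.*

*(a) In every dimension and for every distribution, a clipped linear predictor on $\lceil\sqrt n\rceil$ random Fourier features attains $\mathcal R(\hat f)\lesssim n^{-1/2}$.*

*(b) For $1\le M\le n$, there is a distribution in dimension $O(M\log(en/M))$ on which every $M$-center estimator has $\mathcal R(\hat f)\gtrsim(M\log(en/M))^{-2/3}$.*

Thus $\sqrt n$ centers can leave an excess risk of order $n^{-1/3}$, up to logarithms.

### 3.3. The Estimators

Split the sample into five blocks of size $N=\lfloor n/5\rfloor$, with indices restarting in each block. Let $\pi$ denote clipping to $[-1,1]$, and put $\lambda=N^{-1/(2r+\gamma)}$.

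**Step 1: anchor (block 3).** For $t=1,\dots,N$, define
$$v_t=\arg\min_{v\in\mathcal H}\Big\{N\lambda\|v\|_K^2+\sum_{i<t}\big(v(x_i)-2y_i+\hat y_i\big)^2\Big\},\qquad \hat y_t=\pi(v_t(x_t)).$$
Let $\hat f_0=\pi\circ v_T$, with $T$ uniform on $\{1,\dots,N\}$. On later blocks, write $u_i=y_i-\hat f_0(x_i)$ for the residuals.

**Step 2: multiscale correction (block 4).** For a test point $x_0$, let $\mathbf K$ be the kernel matrix of $x_0,x_1,\dots,x_N$. For $t>0$ put
$$H=\mathbf K(\mathbf K+NtI)^{-1},\qquad h_t(x_0)=\sum_{i=1}^NH_{0i}u_i. \tag{1}$$
Let $\tau_k=2^{-k}\lambda$, and let $J$ be the first index with $N\tau_J^\gamma\le1$. Define
$$\eta=2^{-\frac{r+\gamma/2}{2-r}},\qquad c_k=\frac{(1-\eta)\eta^k}{8},\qquad h=\sum_{k=1}^Jc_kh_{\tau_k}.$$
The estimator of Theorem 3.5(a) is $\pi(\hat f_0+h)$. For part (b), we add one step before these two and one after. Set $m=\lfloor M/(2\kappa\log n)\rfloor$, $\tau=m^{-1/\gamma}$ and $\beta=20\log n$.

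**Step 0: dictionary (blocks 1 and 2).** Start from $A_0=\tau I$. In block 1, keep $x_t$ with probability $p_t(x_t)$, where
$$p_t(x)=\min\Big\{1,\frac\beta N\langle K_x,A_{t-1}^{-1}K_x\rangle_K\Big\}.$$
If $x_t$ is kept, let $A_t=A_{t-1}+K_{x_t}\otimes K_{x_t}/(Np_t(x_t))$. Otherwise let $A_t=A_{t-1}$.

Put $p=p_{N+1}$ and $G=\{x:p(x)<1\}$. In block 2, keep each $x_i\in G$ independently with probability $p(x_i)$. Form $A$ by adding $K_{x_i}\otimes K_{x_i}/(Np(x_i))$ to $A_N$ for each point so kept. Let $P$ be the orthogonal projection in $\mathcal H$ onto the span of all kept sections. Run Steps 1 and 2 with the kernel
$$K'(x,x')=1_G(x)1_G(x')\langle PK_x,K_{x'}\rangle_K+1_{G^c}(x)1_{G^c}(x')K(x,x'). \tag{2}$$

**Step 3: center correction (block 5).** Put $\nu=\tau^{2/(2-r)}$ and $c_*=\nu/(4\tau)$. Using only $m$ points of the block, define
$$h_*(x)=\frac{c_*}{m}\sum_{j=1}^m u_j\,1_G(x_j)1_G(x)\langle K_x,A^{-1}K_{x_j}\rangle_K. \tag{3}$$

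The centers are the kept points, the inputs of blocks 3 and 4 that lie outside $G$, and the $m$ inputs in (3). If there are at most $M$ of them, return $\pi(\hat f_0+h+h_*)$. Otherwise return zero. Every step reduces to finite-dimensional linear algebra on kernel values.

## 4. Comparison and Discussion

*Table 1. Rates and numbers of centers, omitting logarithms. Here $D_n=n^{\gamma/(2r+\gamma)}$.*

| Result | Condition on the target | Range of $r$ | Centers | Rate |
|---|---|---|---|---|
| Rudi et al. (2015) | source condition on the minimizer in $\mathcal H$ | $[1/2,1]$ | $D_n$ | $n^{-2r/(2r+\gamma)}$ |
| Jun et al. (2019) | source condition | $(0,1/2]$ | $n$ | $n^{-2r/(2r+\gamma)}$ |
| Li et al. (2023), as stated | source condition | $(0,1]$ | $D_n$ | $n^{-2r/(2r+\gamma)}$ |
| Jézéquel et al. (2019) | none; online, inputs known | $1/2$ | $D_n^2$ | $n^{-1/(1+\gamma)}$ |
| Corollary 3.7(a) | none | $(r_*,1/2]$ | $D_n^{2-r}$, tight | $n^{-2r/(2r+\gamma)}$ |
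| Corollary 3.7(b) | none | $(0,r_*)$ | $n$, tight | $n^{-2r/((2-r)\gamma)}$ |

- **Relation to entropy bounds.** The $L^2$ entropy exponent of $\mathcal C_r$ is at most $p=\gamma/r$. The class need not be uniformly bounded, so the upper bounds of Rakhlin et al. (2017) do not apply directly. In their parametrization, the realizable rate persists here for all $p<2+\gamma$, past the usual boundary $p=2$. For larger $p$ the rate is $n^{-1/(p-\gamma/2)}$.

- **Borrowed ingredients.** Step 1 combines the quadratic surrogate of Hazan et al. (2007) with the clipping and random stopping of Jun et al. (2019). Retaining a negative quadratic term in its guarantee follows the offset idea of Liang et al. (2015). Formula (1) is the forecaster of Vovk (2001) and Azoury & Warmuth (2001), applied to residuals, and our use of exchangeability follows Forster & Warmuth (2002). The first pass of Step 0 is online leverage sampling (Cohen et al., 2016; Calandriello et al., 2017). Corollary 3.9(a) uses the Monte Carlo argument of Rahimi & Recht (2008).

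- **Source of the improvement.** A trace bound would charge a correction of weight $c$ at level $t$ about $c\,\mathcal N(t)/n$. Lemma A.4 charges only $c^2\mathcal N(t)/n$, so levels far below $\lambda$ become usable. Step 3 has the same quadratic cost, which makes it useful even with only $m$ labels. The split in (2) handles inputs of large leverage by retaining all of them.

- **Limitations.** The upper bounds hold in expectation. Since the excess risk can be negative, they do not automatically imply bounds in probability. The estimators differ from plain Nyström KRR, and their tuning uses $r$, $\gamma$ and $Q$. The lower bound does not cover synthetic centers or fixed input dimension. Logarithmic gaps remain in $M$ and at $r=r_*$, and we do not treat $r>1/2$.

## 5. Conclusion

For bounded square-loss regression with $r\le1/2$, removing the source condition on the target has two distinct costs. Above the threshold $\gamma/(2+\gamma)$, the rate is unchanged, while the worst-case number of Nyström centers is $D_n^{2-r}$ up to logarithms, rather than the $D_n$ prescribed under a source condition. Below the threshold, the rate itself is slower, and attaining it requires a constant fraction of the sample as centers.

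## A. Proofs

Write $S^*g=\mathbb E[g(x)K_x]\in\mathcal H$, so that $\langle g,w\rangle=\langle S^*g,w\rangle_K$ for $w\in\mathcal H$. For a set $G$, write $C_G=\mathbb E[1_G(x)K_x\otimes K_x]$. Put $\bar u=f_\rho-\hat f_0$. Both $|\bar u|$ and $|u_i|$ are at most $2$. Clipping never increases the risk.

### A.1. Operator Inequalities

Assumption 3.2 gives
$$\Gamma(t):=\log\det(I+C/t)=\int_t^\infty\mathcal N(v)\frac{dv}{v}\le\frac Q\gamma t^{-\gamma}. \tag{4}$$
The trace of a concave function of an operator is concave. Hence every empirical covariance $\hat C$ satisfies
$$\mathbb E\log\det(I+\hat C/t)\le\Gamma(t),\qquad \mathbb E\operatorname{Tr}\big(\hat C(\hat C+tI)^{-1}\big)\le\mathcal N(t). \tag{5}$$

**Proposition A.1** (Tropp, 2015, Theorem 7.7.1). *Let $X_i$ be independent centered symmetric matrices with $X_i\preceq UI$ and $\sum_i\mathbb EX_i^2\preceq V$. Put $v=\|V\|_{\rm op}$. For $z\ge\sqrt v+U/3$,*
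$$\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge z\Big\}\le\frac{4\operatorname{Tr}V}{v}\exp\Big(-\frac{z^2/2}{v+Uz/3}\Big).$$

### A.2. Error Decomposition

**Definition A.2.** A function $f\in L^2_{\rho_X}$ is *$R$-approximable* if for each $t>0$ there is $w_t\in\mathcal H$ with
$$\|f-w_t\|\le Rt^r,\qquad\|w_t\|_K\le Rt^{r-1/2}. \tag{6}$$

Every $f\in\mathcal C_r$ is $R$-approximable. Indeed, take for $w_t$ the component of $f$ on the eigenvalues of $L$ that are at least $t$, and use $r\le1/2$.

For any $v\in L^2_{\rho_X}$ we have $\mathcal E(\hat f_0+v)=\mathcal E(\hat f_0)-2\langle\bar u,v\rangle+\|v\|^2$. Therefore
$$\mathcal E(\hat f_0+v)-\mathcal E(f)=2\langle\bar u,f-\hat f_0-v\rangle-\|f-\hat f_0\|^2+\|v\|^2. \tag{7}$$
Define
$$\Phi(f)=2\langle\bar u,f-\hat f_0-h\rangle-\tfrac34\|f-\hat f_0\|^2+2\|h\|^2.$$
By (7), $\mathcal E(\hat f_0+h)-\mathcal E(f)\le\Phi(f)$. For any intermediate function $f'$, we also have $\frac34\|f'-\hat f_0\|^2\le\|f-\hat f_0\|^2+3\|f-f'\|^2$. Using this in (7) gives
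$$\mathcal E(\hat f_0+h+h_*)-\mathcal E(f)\le\underbrace{\Phi(f')}_{\text{learning error}}+\underbrace{3\|f-f'\|^2}_{\text{quadratic Nyström error}}+\underbrace{2\langle\bar u,f-f'-h_*\rangle+2\|h_*\|^2}_{\text{corrected linear Nyström error}}. \tag{8}$$

### A.3. Estimates for Error Terms

#### A.3.1. Learning error

**Lemma A.3** (Anchor). *For any bounded kernel, $|y|\le1$, $\lambda>0$ and fixed $w\in\mathcal H$,*
$$\mathbb E\Big[2\langle\bar u,w-\hat f_0\rangle-\tfrac12\|w-\hat f_0\|^2\Big]\le\frac\lambda2\|w\|_K^2+\frac{16\,\Gamma(\lambda)}{N}.$$

*Proof.* Let $\epsilon_t=y_t-\hat y_t$ and $B_t=N\lambda I+\sum_{i\le t}K_{x_i}\otimes K_{x_i}$. Put $\ell_t=\langle K_{x_t},B_{t-1}^{-1}K_{x_t}\rangle_K$ and
$$F_t(v)=\frac{N\lambda}2\|v\|_K^2+\sum_{i\le t}\Big[\tfrac12(v(x_i)-\hat y_i)^2-2\epsilon_i(v(x_i)-\hat y_i)\Big].$$
Completing the squares shows that $v_t$ minimizes $F_{t-1}$, so
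$$F_{t-1}(v)=\min F_{t-1}+\tfrac12\langle v-v_t,B_{t-1}(v-v_t)\rangle_K.$$
The $t$-th summand of $F_t$ is at least $-2\epsilon_t^2$. Clipping ensures $\epsilon_t(v_t(x_t)-\hat y_t)\le0$, so this summand is also at least $-2\epsilon_t(v-v_t)(x_t)$. Minimizing over $v$ with each of the two bounds gives
$$\min F_t\ge\min F_{t-1}-2\epsilon_t^2\min\{1,\ell_t\}\ge\min F_{t-1}-16\log(1+\ell_t).$$
Since $\prod_t(1+\ell_t)=\det(I+\hat C/\lambda)$, we obtain $F_N(w)\ge-16\log\det(I+\hat C/\lambda)$. Take expectations and divide by $N$. The claim follows from (5), because $(x_t,y_t)$ is independent of $v_t$ and $T$ is uniform. ∎

**Lemma A.4** (One correction). *Condition on $\hat f_0$, fix $t>0$, and put $q=\mathbb E\langle\bar u,h_t\rangle$. Then $q\ge0$, and for every $w\in\mathcal H$,*
$$\langle\bar u,w\rangle\le\sqrt{q\,(\|w\|^2+t\|w\|_K^2)}+2\|w\|\sqrt{\mathcal N(t)/N}. \tag{9}$$
*Moreover,*
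$$\mathbb E\|h_t\|^2\le2q+16\,\mathcal N(t)/N. \tag{10}$$

*Proof.* Draw a test pair $(x_0,y_0)$ and put $u_0=y_0-\hat f_0(x_0)$. By exchangeability, $q=N\,\mathbb E[u_0u_1H_{01}]$. Define
$$B=NtI+\sum_{i=2}^NK_{x_i}\otimes K_{x_i},\qquad g(x,x')=\langle K_x,B^{-1}K_{x'}\rangle_K,\qquad a(x)=\frac1{1+g(x,x)}.$$
Let $\mathbf g=(g(x_i,x_j))_{i,j\in\{0,1\}}$. By the Woodbury identity, the corresponding $2\times2$ block of $H$ is $\mathbf g(I+\mathbf g)^{-1}$. Hence
$$H_{01}=\frac{g_{01}}{(1+g_{00})(1+g_{11})-g_{01}^2}=\sum_{j\ge0}\big(a(x_0)a(x_1)\big)^{j+1}g(x_0,x_1)^{2j+1}.$$
The series converges because $g_{01}^2\le g_{00}g_{11}$. Its terms share one sign, so its partial sums are bounded by $|H_{01}|\le1$ and it can be integrated termwise.

Given $B$, each term is a positive semidefinite kernel in $(x_0,x_1)$, by the Schur product theorem. Each therefore contributes a nonnegative amount to $\mathbb E[u_0u_1H_{01}\mid B]$. Keeping only $j=0$ gives
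$$q\ge N\,\mathbb E\big\|B^{-1/2}S^*(a\bar u)\big\|_K^2\ge0.$$
We have $\mathbb E\langle w,Bw\rangle_K\le N(\|w\|^2+t\|w\|_K^2)$. By Cauchy–Schwarz, $\mathbb E\langle a\bar u,w\rangle$ is at most the first term of (9).

Next, $1-a(x_1)$ is the ridge leverage score of $x_1$ among $x_1,\dots,x_N$. By (5), its mean is at most $\mathcal N(t)/N$. Since $0\le1-a\le1$ and $|\bar u|\le2$, the quantity $\mathbb E\langle(1-a)\bar u,w\rangle$ is at most the second term of (9). Adding the two bounds proves (9).

For (10), let $\mathbf u=(u_0,\dots,u_N)$, so that $h_t(x_0)=(H\mathbf u)_0-H_{00}u_0$. Exchangeability and $H^2\preceq H$ give
$$\mathbb E(H\mathbf u)_0^2=\frac{\mathbb E\,\mathbf u^\top H^2\mathbf u}{N+1}\le\frac{\mathbb E\,\mathbf u^\top H\mathbf u}{N+1}\le q+4\,\mathbb EH_{00}.$$
Thus $\mathbb E\|h_t\|^2\le2q+16\,\mathbb EH_{00}$. Removing $x_1$ can only increase the leverage of $x_0$, so $H_{00}\le1-a(x_0)$. This proves (10). ∎

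**Proposition A.5.** *Under Assumptions 3.1 and 3.2, every fixed $R$-approximable $f$ satisfies $\mathbb E\Phi(f)\lesssim\psi_n$.*

*Proof.* For $0\le k\le J$, put
$$\Delta_k=(N\tau_k^\gamma)^{-1/2}=\lambda^r2^{k\gamma/2},\qquad\nu_k=\eta^k\tau_k,\qquad e_k=\Delta_k\nu_k^r.$$
Then $\nu_0=\lambda$, $\nu_k\le\tau_k$ and $\mathcal N(\tau_k)/N\le Q\Delta_k^2$. The definition of $\eta$ gives $\Delta_k\nu_k^{2-r}=\tau_k^2$, and consequently
$$\eta^{-k}\tau_k\nu_k^{2r-1}=\eta^{2k}\Delta_k^2=e_k. \tag{11}$$
The sequence $e_k$ is geometric with ratio $2^\gamma\eta^2$, which equals $1$ exactly when $r=r_*$. Its first term is $N^{-2r/(2r+\gamma)}$. Since $1\le\Delta_J\le\sqrt2$, its last term is of order $N^{-s}$. As $J\lesssim\log n$, in all cases
$$\Big(\sum_{k=0}^J\sqrt{e_k}\Big)^2\lesssim\psi_n. \tag{12}$$

Condition on $\hat f_0$. Let $q_k$ be the value of $q$ at $t=\tau_k$, and put $\Lambda=\sum_{k=1}^Jc_kq_k=\mathbb E\langle\bar u,h\rangle$. The increments $\delta_k=w_{\nu_k}-w_{\nu_{k-1}}$ satisfy, by (6),
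$$\|\delta_k\|\lesssim\nu_k^r,\qquad\|\delta_k\|^2+\tau_k\|\delta_k\|_K^2\lesssim\tau_k\nu_k^{2r-1}.$$
Apply (9) at level $\tau_k$, the inequality $2\sqrt{qz}\le cq+z/c$, and (11). This gives
$$2\langle\bar u,\delta_k\rangle\le c_kq_k+O(e_k).$$
Also $2\langle\bar u,f-w_{\nu_J}\rangle\le4R\nu_J^r\le4Re_J$. Summing,
$$2\langle\bar u,f-w_\lambda\rangle\le\Lambda+O(\psi_n).$$
By (10), Minkowski's inequality and $\sum_kc_k\le1/8$,
$$\mathbb E\|h\|^2\le4\Big(\sum_kc_k\sqrt{q_k}\Big)^2+32Q\Big(\sum_kc_k\Delta_k\Big)^2\le\frac\Lambda2+O(\psi_n),$$
where the last step uses Cauchy–Schwarz, (11) and (12). The multiples of $\Lambda$ now cancel:
$$\mathbb E\big[2\langle\bar u,f-w_\lambda-h\rangle+2\|h\|^2\big]\lesssim\psi_n. \tag{13}$$

Finally,
$$-\tfrac34\|f-\hat f_0\|^2\le-\tfrac12\|w_\lambda-\hat f_0\|^2+\tfrac32\|f-w_\lambda\|^2.$$
By Lemma A.3 with $w=w_\lambda$, together with (4) and (6), the part of $\Phi(f)$ not covered by (13) has expectation $O(\lambda^{2r})$. Since $\lambda^{2r}\lesssim\psi_n$, the proof is complete. ∎

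#### A.3.2. The dictionary

**Lemma A.6.** *Step 0 has the following properties.*

*(a) $\mathbb E(A-\tau I)\preceq2C$.*

*(b) The event $\Omega=\{C_G\preceq2A\}$ has probability at least $1-1/n$.*

*(c) For some $\kappa=\kappa(Q,\gamma)\ge40$, the total number of centers is at most $\kappa(m+\log n)\log n$ with probability at least $1-3/n$.*

*Proof.* (a) The increments in blocks 1 and 2 have conditional means $C/N$ and $C_G/N$, respectively.

(b) Condition on block 1 and put $B=A_N+C_G$. Let $Y_i$ be the $i$-th increment of block 2, multiplied on both sides by $B^{-1/2}$. It has rank at most one and trace at most $1/\beta$. Set
$$\Sigma=\sum_i\mathbb EY_i=B^{-1/2}C_GB^{-1/2}\preceq I.$$
Then $\operatorname{Tr}\Sigma\le N/\beta$ and $\sum_i\mathbb EY_i^2\preceq\Sigma/\beta$.

We bound the probability that $\lambda_{\max}(\Sigma-\sum_iY_i)>1/2$. It is zero if $\|\Sigma\|_{\rm op}\le1/2$. Otherwise apply Proposition A.1 with $X_i=\mathbb EY_i-Y_i$, $U=1/\beta$ and $V=\Sigma/\beta$. The resulting bound is
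$$(8N/\beta)e^{-3\beta/28}\le1/n.$$
In infinite dimension, apply this argument to the compressions onto an increasing sequence of finite-dimensional subspaces with dense union, and pass to the limit. Outside the exceptional event, $C_G-(A-A_N)\preceq\frac12(A_N+C_G)$. This implies $C_G\preceq2A$.

(c) Let $b_t$ indicate that $x_t$ is kept in block 1, and let $Z=\sum_tb_t$. Each kept point multiplies $\det(A_t/\tau)$ by at least $1+1/\beta$. Hence $Z\le2\beta\log\det(A_N/\tau)$.

Consider $\Psi_t=\det\big((A_t+(1-t/N)C)/\tau\big)$, and put $B=A_{t-1}+(1-t/N)C$. The increment $A_t-A_{t-1}$ has rank at most one and conditional mean $C/N$. Therefore
$$\mathbb E_{t-1}\Psi_t=\det(B/\tau)\big(1+\operatorname{Tr}(B^{-1}C)/N\big)\le\det\big((B+C/N)/\tau\big)=\Psi_{t-1}.$$
By Markov's inequality, $Z\le2\beta(\Gamma(\tau)+\log n)$ with probability at least $1-1/n$.

Let $\bar p=\int p\,d\rho_X$. The operators $A_t$ increase, so $\bar p\le\mathbb E_{t-1}b_t$ for every $t$. Also $\mathbb E_{t-1}e^{-b_t}\le\exp(-\frac12\mathbb E_{t-1}b_t)$. It follows that $\mathbb E\exp(N\bar p/2-Z)\le1$. Thus $N\bar p\le2Z+2\log n$ with probability at least $1-1/n$.

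Given block 1, the number $Z'$ of centers from blocks 2–4 is a sum of independent Bernoulli variables. Its mean is at most $3N\bar p$, because $\rho_X(G^c)\le\bar p$. So $\mathbb E[e^{Z'}\mid\text{block 1}]\le e^{6N\bar p}$, and $Z'\le6N\bar p+\log n$ with probability at least $1-1/n$.

The total is $Z+Z'+m$, and $\Gamma(\tau)\le Qm/\gamma$ by (4). This proves (c). ∎

#### A.3.3. Nyström errors

Fix $f\in\mathcal C_r$ with approximants $w_t$ as in (6), and define
$$f'=1_GPw_\tau+1_{G^c}f.$$
This function depends only on $f$ and the outcome of Step 0.

**Lemma A.7.** *The kernel $K'$ satisfies Assumptions 3.1 and 3.2 with $2Q$ in place of $Q$. On $\Omega$, we have $\|f-f'\|\le3R\tau^r$, and $f'$ is $5R$-approximable for $K'$.*

*Proof.* A feature map for $K'$ is $x\mapsto(1_G(x)PK_x,\,1_{G^c}(x)K_x)\in\mathcal H\oplus\mathcal H$. It has norm at most one and covariance $PC_GP\oplus C_{G^c}$. The ordered eigenvalues of either summand are at most those of $C$. This proves the first claim.

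Since $(A-\tau I)(I-P)=0$, on $\Omega$ every $w\in\mathcal H$ satisfies
$$\|1_G(I-P)w\|^2\le2\tau\|w\|_K^2. \tag{14}$$
With (6), this gives $\|f-f'\|=\|1_G(f-Pw_\tau)\|\le(1+\sqrt2)R\tau^r$.

Now take $w_t'=1_GPw_{\max\{t,\tau\}}+1_{G^c}w_t$. Its norm in the RKHS of $K'$ is at most $\sqrt2Rt^{r-1/2}$. If $t<\tau$, then $\|f'-w_t'\|\le Rt^r$. If $t\ge\tau$, then (14) yields
$$\|f'-w_t'\|\le\|f'-f\|+\|f-w_t\|+\|1_G(I-P)w_t\|\le(2+2\sqrt2)Rt^r.\qquad∎$$

**Lemma A.8.** *The corrected linear Nyström error satisfies*
$$\mathbb E\Big[1_\Omega\big(2\langle\bar u,f-f'-h_*\rangle+2\|h_*\|^2\big)\Big]\lesssim\nu^r=m^{-s}.$$

*Proof.* Put $w=w_\nu-Pw_\tau$, so that $f-f'=1_G(f-w_\nu)+1_Gw$. The first summand contributes at most $4R\nu^r$.

Condition on everything except block 5, and suppose that $\Omega$ holds. Put $b=S^*(1_G\bar u)$ and $q_*=\langle b,A^{-1}b\rangle_K$. Then $\mathbb Eh_*=c_*1_GA^{-1}b$, which gives
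$$\mathbb E\langle\bar u,h_*\rangle=c_*q_*,\qquad\|\mathbb Eh_*\|^2\le2c_*^2q_*.$$
Let $W=A^{-1/2}C_GA^{-1/2}$. We have $W\preceq2I$ and $3A\succeq C_G+\tau I$, so $\operatorname{Tr}W^2\le6\mathcal N(\tau)\le6Qm$. The terms of (3) are independent, and therefore
$$\mathbb E\|h_*-\mathbb Eh_*\|^2\le\frac{4c_*^2}{m}\operatorname{Tr}W^2\le24Qc_*^2.$$
Moreover, $2\langle\bar u,1_Gw\rangle=2\langle b,w\rangle_K\le c_*q_*+\langle w,Aw\rangle_K/c_*$. Combining these bounds,
$$\mathbb E\big[2\langle\bar u,1_Gw-h_*\rangle+2\|h_*\|^2\big]\le(4c_*^2-c_*)q_*+\frac{\langle w,Aw\rangle_K}{c_*}+48Qc_*^2.$$
The first term is nonpositive because $c_*\le1/4$.

It remains to average over Step 0. The difference between $w$ and the deterministic function $w_\nu-w_\tau$ is annihilated by $A-\tau I$. By Lemma A.6(a), (6) and $\nu\le\tau$,
$$\mathbb E\langle w,Aw\rangle_K\le4R^2\tau\nu^{2r-1}+2\|w_\nu-w_\tau\|^2\le12R^2\tau\nu^{2r-1}.$$
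Since $\tau^2=\nu^{2-r}$, we have $\tau\nu^{2r-1}/c_*=4\nu^r$ and $c_*^2=\nu^r/16$. This completes the proof. ∎

### A.4. A Hard Distribution

For an integer $d$, put $\sigma=(d+1)^{-1/\gamma}$ and $\mu=\sigma^{2/(2-r)}\le\sigma$. Note that
$$\mu^2/\sigma^2=\mu^r=(d+1)^{-s}.$$
Fix a unit vector $\theta\in\mathbb R^{d+1}$. Under $\rho_\theta$, the label $y$ is a uniform sign and
$$x=\sqrt{d\sigma}\,\xi+\sqrt\mu\,y\,\theta,$$
where $\xi$ is independent of $y$ and uniform on the unit sphere of $\theta^\perp$.

The squared norm $|x|^2=d\sigma+\mu$ is constant and at most one. For the linear kernel, the nonzero covariance eigenvalues are $\sigma$, repeated $d$ times, and $\mu$. Hence
$$\mathcal N(t)\le(d+1)(\sigma/t)^\gamma=t^{-\gamma}.$$
The function $f_\rho=y$ is a unit eigenfunction of $L$ with eigenvalue $\mu$. So $\mu^rf_\rho\in\mathcal C_r$, and
$$\inf_{f\in\mathcal C_r}\mathcal E(f)\le(1-\mu^r)^2\le1-\mu^r. \tag{15}$$

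Choose $d_0=d_0(r,\gamma)$ so that $2e^{-d/256}\le(d+1)^{-s}/32$ for all $d\ge d_0$.

**Lemma A.9.** *Let $1\le M\le n$ and $d\ge\max\{d_0,256M\log(en/M)\}$. Suppose that a predictor depends on a test point from the support of $\rho_\theta$ only through its inner products with at most $M$ training inputs. Then*
$$\mathbb E\,\mathcal E(\hat f)\ge1-\mu^r/16,$$
*even if the inputs and the predictor are chosen with knowledge of $\rho_\theta$.*

*Proof.* We first show that all sets of $M$ training directions are well conditioned. Write $\xi_i=g_i/|g_i|$ with $g_i$ standard Gaussian in $\theta^\perp$. A $d\times M$ standard Gaussian matrix has least singular value below $\sqrt d-\sqrt M-z$ with probability at most $e^{-z^2/2}$. The same bound holds for the event $|g_i|>\sqrt d+z$ (Davidson & Szarek, 2001).

Take $z=\sqrt d/8$ and a union bound. Except with probability
$$\Big(\binom nM+n\Big)e^{-d/128}\le2(en/M)^Me^{-d/128}\le2e^{-d/256},$$
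every $M$-sparse vector $\alpha\in\mathbb R^n$ satisfies
$$\Big|\sum_i\alpha_i\xi_i\Big|\ge|\alpha|/2. \tag{16}$$

Condition on a sample satisfying (16) and on the estimator's randomness. After adding centers and relabeling, we may assume that the centers are $x_1,\dots,x_M$. Let $\Pi$ be the projection onto $U=\operatorname{span}\{\xi_1,\dots,\xi_M\}$. By (16), there is $\delta\in U$ with
$$\delta\cdot\xi_j=\frac{\mu y_j}{d\sigma}\quad(j\le M),\qquad|\delta|\le\frac{2\sqrt M\mu}{d\sigma}.$$
For a test pair we then have $x\cdot x_j=d\sigma\,(\Pi\xi+y\delta)\cdot\xi_j$. So the prediction is a function of $Z=\Pi\xi+y\delta$, and its risk is at least $1-\mathbb E[\mathbb E(y\mid Z)^2]$.

The density of $\Pi\xi$ on $U$ is $\varphi(z)\propto(1-|z|^2)_+^{(d-M-2)/2}$, and $\sqrt\varphi$ is continuously differentiable. The variable $V=|\Pi\xi|^2$ has the Beta law with parameters $M/2$ and $(d-M)/2$. The Fisher information of $\varphi$ for a shift in any unit direction is therefore
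$$\mathcal I=\frac{(d-M-2)^2}{M}\,\mathbb E\frac{V}{(1-V)^2}=\frac{(d-2)(d-M-2)}{d-M-4}\le2d.$$
Put $\varphi_\pm=\varphi(\cdot\mp\delta)$. Then
$$\mathbb E[\mathbb E(y\mid Z)^2]=\frac12\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}\le\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le|\delta|^2\mathcal I.$$
The last step integrates the derivative of $\sqrt\varphi$ along the segment from $-\delta$ to $\delta$ and applies Cauchy–Schwarz. Finally,
$$|\delta|^2\mathcal I\le\frac{8M\mu^2}{d\sigma^2}\le\frac{\mu^r}{32}.$$
The failure of (16) lowers the expected risk by at most another $\mu^r/32$, by the choice of $d_0$. ∎

### A.5. Proof of Main Results

**Proof of Theorem 3.5.** The functions $\hat f_0$ and $h$ depend on a test point only through $K(x,x)$ and its kernel values with training inputs. Part (a) thus follows from (7) and Proposition A.5.

For (b), we first check Definition 2.1. By the Woodbury identity, $p(x)$, and hence $1_G(x)$, is a function of $K(x,x)$ and the kernel values at kept points. The vector $PK_x$ is determined by the latter values. By (2), all values of $K'$ used for prediction in Steps 1 and 2 are then determined by $K(x,x)$ and the kernel values at the centers. In (3), $A^{-1}K_{x_j}$ lies in the span of $K_{x_j}$ and the kept sections. So the estimator has the required form, and its last step enforces the budget.

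The choice of $m$ and the condition $M\ge2\kappa\log^2n$ give $1\le m\le N$ and $\kappa(m+\log n)\log n\le M$. By Lemma A.6(c), returning zero adds at most $3/n$ to the expected risk. A clipped predictor has risk at most $4$, so the event $\Omega^c$ contributes at most $4/n$.

On $\Omega$, fix $f\in\mathcal C_r$ and use (8). Conditionally on Step 0, Lemma A.7 allows us to apply Proposition A.5 to $K'$ and $f'$. The learning error therefore contributes $O(\psi_n)$. The quadratic error is $O(\tau^{2r})$, and $\tau^{2r}\le\nu^r=m^{-s}$. Lemma A.8 bounds the remaining term. Altogether,
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f)\lesssim\psi_n+m^{-s}+1/n\lesssim\psi_n+(M/\log n)^{-s},$$
uniformly over $f\in\mathcal C_r$. ∎

**Proof of Theorem 3.6.** It suffices to prove the two terms separately.

*The term involving $M$.* Take the smallest integer $d$ allowed in Lemma A.9. Since $K(x,x)$ is constant under $\rho_\theta$, the lemma applies to every $M$-center estimator. Together with (15), it gives
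$$\mathcal R(\hat f)\ge\tfrac{15}{16}(d+1)^{-s}\gtrsim\big(M\log(en/M)\big)^{-s}.$$

*Arbitrary estimators.* Take $M=n$ and let $\hat f(\mathcal D,x)$ be any estimator, where $\mathcal D$ is the sample. Clipping it and averaging over its internal randomness cannot increase its risk, so assume that both have been done. Define
$$\bar f(\mathcal D,x)=\int\hat f(O\mathcal D,Ox)\,dO,$$
where $dO$ is Haar measure on the orthogonal group of $\mathbb R^{d+1}$, acting on the inputs.

Suppose that $x$ and $x'$ have equal norms and equal inner products with every training input. Some orthogonal map fixes the training inputs and sends $x$ to $x'$, so $\bar f(\mathcal D,x)=\bar f(\mathcal D,x')$. Lemma A.9 therefore applies to $\bar f$. By Jensen's inequality, the expected risk of $\bar f$ under $\rho_\theta$ is at most the Haar average of the expected risks of $\hat f$ under $\rho_{O\theta}$. Hence $\hat f$ has expected risk at least $1-\mu^r/16$ under some $\rho_{O\theta}$, and (15) holds for that distribution too.

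*The classical term.* Put $d=\lceil n^{\gamma/(2r+\gamma)}\rceil$ and $\sigma=d^{-1/\gamma}$. Let $x$ be uniform on $d$ orthogonal vectors of length $\sqrt{d\sigma}\le1$. Then $L=\sigma I$ and $\mathcal N(t)\le t^{-\gamma}$. Let $y\in\{-1,1\}$ have conditional mean $\pm\sigma^r/4$, with one free sign for each input. All $2^d$ regression functions lie in $\mathcal C_r$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $3n\sigma^{2r}/(16d)\le3/16$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that, for some choice of signs, the signs of the estimator are wrong on a constant fraction of the inputs in expectation. Thus $\mathcal R(\hat f)\gtrsim\sigma^{2r}\gtrsim n^{-2r/(2r+\gamma)}$. ∎

**Proof of Corollary 3.7.** The minimax rates follow from Theorem 3.5(a) and Theorem 3.6 with $M=n$. For the counts in (a), note that $(D_n^{2-r})^{-s}=n^{-2r/(2r+\gamma)}$. Also, $r>r_*$ is equivalent to $(2-r)\gamma<2r+\gamma$, so $M=\lceil D_n^{2-r}\log n\rceil$ is admissible in Theorem 3.5(b) for large $n$. Theorem 3.6 gives necessity. In (b), Theorem 3.6 forces $(M/n)\log(en/M)\gtrsim1$, which implies $M\gtrsim n$. ∎

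**Proof of Corollary 3.9.** (a) Write $K(x,x')=\mathbb E_\omega[\chi_\omega(x)\chi_\omega(x')]$ with Fourier features $|\chi_\omega|\le\sqrt2$. Every $f$ in the unit ball has the form $\mathbb E_\omega[g(\omega)\chi_\omega]$ with $\mathbb Eg^2\le1$. For $M$ independent features, put $f_M=M^{-1}\sum_jg(\omega_j)\chi_{\omega_j}$. This function is unbiased for $f$, so
$$\mathbb E\,\mathcal E(f_M)=\mathcal E(f)+\mathbb E\|f_M-f\|^2\le\mathcal E(f)+2/M.$$
For the kernel $M^{-1}\sum_j\chi_{\omega_j}(x)\chi_{\omega_j}(x')$, the squared norm of $f_M$ has mean at most one, and $\Gamma(\lambda)\le2/\lambda$. Run Step 1 with this kernel on all $n$ samples. Lemma A.3 and (7) bound the excess risk by $\lambda/2+32/(n\lambda)+2/M$. Take $\lambda=n^{-1/2}$ and $M=\lceil\sqrt n\rceil$.

(b) Use $\rho_\theta$ with $r=1/2$ and $\gamma=1$, so that $s=2/3$, and take the smallest $d$ allowed in Lemma A.9. All inputs have the same norm. Gaussian kernel values are therefore functions of inner products, and the lemma gives expected risk at least $1-\sqrt\mu/16$.

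The power series of the exponential shows that $K(x,x')-e^{-|x|^2/2}(x\cdot x')e^{-|x'|^2/2}$ is positive semidefinite. Hence $f(x)=(\theta\cdot x)e^{-|x|^2/2}$ lies in the unit ball of $\mathcal H$. On the support of $\rho_\theta$ it equals $c\sqrt\mu\,y$ for a constant $c\in[e^{-1/2},1]$, so its risk is at most $1-0.6\sqrt\mu$. The excess risk is thus at least $\sqrt\mu/2=\frac12(d+1)^{-2/3}$. ∎
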